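# The Tails of the Bayesian Entropy Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Bayesian Context Trees (BCT) estimator of Papageorgiou and Kontoyiannis returns a posterior distribution for the entropy rate of a discrete time series. For positive chains and fixed maximal depth, this posterior is consistent and asymptotically normal. We ask how much mass it leaves on wrong values. When the depth is unbounded or grows fast enough, we prove a large deviation principle at speed $(\log n)^2$, whose rate function is an explicit sum over periodic orbits. All entropy values below the truth have the same rate. The mass above a level $h$ exceeding the truth is $\exp(-n^{\gamma(h)+o(1)})$, and we determine the exponent $\gamma(h)<1$. At fixed depth, forbidden transitions can make the tails as heavy as $n^{-1/2}$, and no worse exponent is possible. For a spike train with a refractory period, the posterior mean has a first-order bias and the posterior standard deviation has order $n^{-1/4}$.

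**Index Terms**—Entropy estimation, Bayesian context trees, large deviations, periodic orbits, spike trains

## I. Introduction

Entropy rates have been estimated from data since Shannon's study of English [1], and the problem now arises in many fields, notably neuroscience. Most methods produce a single number, obtained from block frequencies, match lengths, or a universal code such as context-tree weighting (CTW) [2]–[4].

Papageorgiou and Kontoyiannis [5] proposed to report a distribution instead. They draw a variable-memory chain from the BCT posterior [6] and compute its entropy rate $\bar H$. For a positive source of entropy rate $H^*$ and a fixed maximal depth, they describe the resulting posterior within $O(n^{-1/2})$ of $H^*$. This leaves a natural question: *how much probability does the posterior give to values far from $H^*$?* The answer governs the evidence for claims such as "the entropy rate is at least $h$". It also decides whether the posterior mean and standard deviation can be trusted.

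The likelihood sees only the contexts that occur in the data, whereas $\bar H$ depends on the stationary law of the sampled chain. A chain may fit the data well and yet spend most of its time in a *trap*, a set of contexts that the data hardly visit. Context trees describe some traps very cheaply, and these determine the tails.

The first contribution below is a large deviation principle for the sampled process and its entropy rate when the depth grows with $n$. The speed is $(\log n)^2$, and the dominant traps are periodic orbits.

The second is the exact stretched-exponential order of the upper tail, for every level and every logarithmic growth rate of the depth.

The third concerns fixed depth. The positivity assumption of [5] can be dropped for consistency, but not for the usual behaviour of the posterior moments. We compute the resulting bias and variance for a refractory spike train. [Logarithms are natural, and entropies are in nats.]

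## II. Background: Posterior Tails

**BCT asymptotics.** Consistency and asymptotic normality at fixed depth are proved in [5], [7]. For positive chains on $m$ symbols, [8] shows that wrong trees have posterior probability $O(n^{-(m-1)^2/2+\epsilon})$. Lemma 1 below makes this penalty additive over the nodes of arbitrarily large trees.

**Posterior large deviations.** Principles at speed $n$, with a relative entropy as the rate, are known for i.i.d. models [9], Markov chains [10], and transition functions of order up to a small multiple of $\log n$ [11]. General bounds in terms of relative entropy rates are studied in [12] and in [13], which also identifies errors in [12]. The events in Section IV have subexponential probability, so these rates do not determine their size.

**Dirichlet traps.** In Dirichlet random environments, finite traps produce polynomial tails for exit times [14], [15]. This is the mechanism in Section V. There, transition probabilities are also shared between states, and the data control the entrance to the trap.

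**Borrowed techniques.** Bounding posterior mass by prior mass is standard [16]. Our count estimates are crude relatives of those in [17], and the parsing in Theorem 2 follows the packing arguments of [18].

## III. Bayesian Context Trees

Let $A=\{0,\dots,m-1\}$, $m\ge2$. Strings are written in time order, and a *past* is a left-infinite string. The children of a context $s$ are $js$, $j\in A$, and the root is $\lambda$. A model $T$ is a finite proper tree, with a probability vector $\theta_s$ at each leaf $s\in T$. We write $\theta_y=\theta_s$ when the leaf $s$ is a suffix of $y$, and $T\supseteq T'$ when all nodes of $T'$ are nodes of $T$.

**Prior.** Each node at depth less than $D$ is independently a leaf with probability $\beta\in(0,1)$, and otherwise has $m$ children. Nodes at depth $D$ are leaves. The $\theta_s$ are independent $\mathrm{Dir}(1/2,\dots,1/2)$. We allow $D=\infty$ when $m(1-\beta)\le1$, which includes the default $\beta$ of [5].

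**Posterior.** The data $x=X_{-D+1}^n$ come from a stationary chain with law $P$ and entropy rate $H^*$. Let $a_s(j)$ count the times $1\le i\le n$ at which $X_i=j$ follows $s$, and let $M_s=\sum_ja_s(j)$. The marginal likelihood of $T$ is $\prod_{s\in T}P_{e,s}$, where, within factors depending only on $m$ [8, Lemma 4.1],
$$P_{e,s}\asymp(1+M_s)^{-(m-1)/2}\max_{\theta}\prod_j\theta(j)^{a_s(j)}.\tag{1}$$
Its prior average is $P_{\rm CTW}(x)$. Given $T$ and $x$, the $\theta_s$ are independent Dirichlet with parameters $a_s(j)+1/2$. We write $\pi_n$, $E_n$ and $\mathrm{Var}_n$ for posterior probability, mean and variance.

**Stationary laws.** The set $\mathcal S$ of stationary laws is weakly compact, and the entropy rate $H(\cdot)$ is affine and upper semicontinuous on it. A sampled chain has a unique stationary law $Q$, and $\bar H=H(Q)=E_QH(\theta_Y)$, where $Y=X_{-\infty}^0$.

We use one consequence of the Markov chain tree theorem [19]. If the transition probabilities of an irreducible $N$-state chain change by factors within $e^{\pm\eta}$, its stationary probabilities change by factors within $e^{\pm2N\eta}$.

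Throughout, $\ell=\log n$, $\|\cdot\|$ is the maximum norm, and $H_b$ is the binary entropy function. The positive constants $c,C$ may change from line to line.

## IV. The Tails at Growing Depth

In this section $P$ has minimal model $T^*$ of depth $d$, and its parameters $\theta^*_s(j)$ are all at least $p_*>0$. The depth $D=D_n$ is deterministic, possibly infinite, with
$$D_n/\log n\to\delta\in(0,\infty].$$
The cross-entropy rate of $R\in\mathcal S$ is $\chi(R)=E_R[-\log\theta^*_Y(X_1)]$.

A *cycle* $w$ is a nonempty string that is not a power of a shorter one, taken up to rotation. Let $U_w$ be the law of $\cdots www\cdots$ with uniform phase, $Z_w$ the set of its $|w|$ pasts, and $\chi_w=\chi(U_w)$. Define
$$\kappa_w=\frac{(m-1)^2|w|}{4\chi_w}\quad\text{if }\delta\chi_w>1,\qquad\kappa_w=\infty\quad\text{otherwise},$$
and $\kappa=\min_w\kappa_w$. If
$$Q=t_0P+\sum_{w\in\mathcal C}t_wU_w,\qquad h=t_0H^*,\tag{2}$$
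for a finite, possibly empty, set of cycles $\mathcal C$, with $t_0\ge0$ and all $t_w>0$, put $I(Q,h)=\sum_{w\in\mathcal C}\kappa_w$. Otherwise put $I(Q,h)=\infty$. Since $\kappa_w\ge c|w|$, the level sets of $I$ are finite unions of compact simplices.

**Theorem 1.** *Suppose that $\delta\chi_w\ne1$ for every cycle $w$. Almost surely, the posterior law of $(Q,\bar H)$ satisfies the large deviation principle on $\mathcal S\times[0,\log m]$, with speed $(\log n)^2$ and rate function $I$. In particular, for all $0\le h<h'<H^*$,*
$$\frac{\log\pi_n(h<\bar H<h')}{(\log n)^2}\to-\kappa.$$

For the upper tail, define
$$\bar\chi(h)=\max\{\chi(R):R\in\mathcal S,\ H(R)\ge h\},\qquad
\gamma(h)=1-\big(\bar\chi(h)-h\big)\min\Big\{\delta,\frac1{\bar\chi(h)}\Big\}.$$
The function $\bar\chi$ is concave, nonincreasing and at least $\log m$. So, on $(0,\log m)$, $\gamma$ is continuous with values in $(0,1)$. Also $\bar\chi(0)=\max_w\chi_w$, because every stationary $(d+1)$-block distribution is a mixture of those of cycles.

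**Theorem 2.** *For $H^*<h<\log m$, almost surely,*
$$\pi_n(\bar H>h)=\exp\big(-n^{\gamma(h)+o(1)}\big).$$
*If $\delta\bar\chi(0)<1$, so that $\kappa=\infty$, then for $0<h<H^*$, almost surely, $\pi_n(\bar H<h)=\exp(-n^{\gamma(0)+o(1)})$.*

Both proofs use two lemmas. The first bounds what any chain must pay, and the second constructs traps.

**Typical samples.** Put $\mu_s=nP(s)$, $q=p_*^{d+1}$, $\nu=(m-1)/2$ and $b=(m-1)^2/2$. The Markov property gives $q\le P(js)/P(s)\le1-q$. Hence contexts with $\mu_s\ge1$ have length $O(\ell)$ and are polynomially many. The probability of a string after any past is within a constant factor of its stationary probability. So, if $s$ is the length-$i$ suffix of a past in $Z_w$, or a sibling of that suffix,
$$\log\mu_s=\ell-i\chi_w+O(1).\tag{3}$$

Almost surely, the following hold for all large $n$:

- **(a)** $M_s\le C(\mu_s+\ell^4)$ for all $s$, and $M_s\ge\mu_s/2$ if $\mu_s\ge\ell^4$.
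- **(b)** $\|a_s/M_s-\theta_s^*\|\le\ell/\sqrt{M_s}$ if $\mu_s\ge\ell^4$ and $\theta^*_s$ is defined.
- **(c)** $n^{-C}\le P_{\rm CTW}(x)/P(x|T^*,\theta^*)\le n^2$.
- **(d)** $\pi_n(T\not\supseteq T^*)\le e^{-cn}$.

For (a), first let $\mu_s\ge\ell^4$, and split time into residue classes modulo $\lceil\ell^2\rceil$. Within a class, an occurrence of $s$ has conditional probability $(1+o(1))P(s)$, uniformly over the earlier outcomes. Chernoff's bound gives $\mu_s/2\le M_s\le2\mu_s$ except with probability $e^{-c\ell^2}$. For any other $s$, use its longest suffix with $\mu\ge\ell^4$. For (b), the symbols following successive occurrences of $s$ are i.i.d., so Hoeffding's inequality applies at each possible count. Union bounds and Borel–Cantelli finish both claims.

The lower bound in (c) follows from (1). The ratio has mean one, so Markov's inequality and Borel–Cantelli give the upper bound.

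A tree in (d) has an internal node $s$ of $T^*$ as a leaf. Grafting onto it the subtree of $T^*$ at $s$ is injective for each $s$ and changes the prior by a bounded factor. By (1), minimality and the ergodic theorem, it multiplies the marginal likelihood by at least $e^{cn}$.

**The cost of a chain.** Call $s$ *heavy* if $\mu_s\ge\ell^7$. For $T\supseteq T^*$, call a leaf *far* if $\mu_s\|\theta_s-\theta^*_s\|^2>\ell^5$, and define
$$V=\sum_{s\text{ heavy, internal}}\Big(1+b\log\frac{\mu_s}{\ell^7}\Big),\qquad W=\frac1{10}\sum_{s\text{ far}}\mu_s\|\theta_s-\theta_s^*\|^2.$$
Set $\mathcal E=V+W$, with $\mathcal E=\infty$ if $T\not\supseteq T^*$.

**Lemma 1.** *Almost surely, for all large $n$ and all $K$, $\ \pi_n(\mathcal E\ge K)\le n^Ce^{-K}+e^{-cn}$.*

*Proof.* At a far leaf, put $\hat\theta=a_s/M_s$. By (a) and (b), $\|\hat\theta-\theta_s\|\ge\frac12\|\theta_s-\theta_s^*\|$. By Pinsker's inequality, the log-likelihood ratio of $\theta_s$ to $\theta^*_s$ is
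$$M_sD(\hat\theta\|\theta_s^*)-M_sD(\hat\theta\|\theta_s)\le\frac{m\ell^2}{p_*}-\frac{\mu_s}4\|\theta_s-\theta_s^*\|^2\le-\frac{\mu_s}5\|\theta_s-\theta_s^*\|^2.$$
Let $\tilde\theta$ be $\theta$ with each far leaf reset to $\theta_s^*$. By (c),
$$E_n[e^{\mathcal E};T\supseteq T^*]\le n^C\int_{T\supseteq T^*}e^{V-W}\frac{P(x|T,\tilde\theta)}{P(x|T^*,\theta^*)}\,d\pi,$$
where $d\pi$ is the prior. None of $V,W,\tilde\theta$ depends on the data, and the likelihood ratio has mean one. By Markov's inequality, Borel–Cantelli and (d), it suffices to prove that $\int_{T\supseteq T^*}e^{V-W}d\pi\le n^C$.

Let $s$ lie at or below a leaf of $T^*$. Let $\Phi_s$ be the prior mean of the factor of $e^{V-W}$ contributed by the subtree at $s$, given that $s$ is a node. Let $v_s$ be this mean given that $s$ is a leaf, and put $\psi_s=(\ell^7/\mu_s)^\nu$. The Dirichlet density is bounded near $\theta_s^*$, so
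$$v_s\le C(\ell^5/\mu_s)^\nu+e^{-\ell^5/10}\le C\ell^{-2\nu}\psi_s.$$
Fix $\eta\in(0,1)$ with $e\eta^{m-1}q^{-\nu m}\le1/2$. We claim that, for large $n$, $\Phi_s\le\eta\psi_s$ whenever $\mu_s\ge q\ell^7$. At depth $D$ this holds because $\Phi_s=v_s$.

If $s$ is not heavy, then $\Phi\le1$ throughout its subtree, and $\Phi_s\le v_s+(1-\beta)\Phi_{0s}$. Iterating $k$ times gives $\Phi_s\le C_k\ell^{-2\nu}+(1-\beta)^k$. For a suitable fixed $k$, this is eventually at most $\eta\le\eta\psi_s$.

For heavy $s$, induction towards the root gives
$$\Phi_s\le v_s+e\psi_s^{1-m}\prod_j\Phi_{js}\le v_s+e\eta^mq^{-\nu m}\psi_s\le\eta\psi_s.$$
Thus $\Phi_s\le1$ at the leaves of $T^*$. Its finitely many internal nodes contribute at most $n^C$. ∎

**Lemma 2.** *Almost surely, the following holds for all $R\in\mathcal S$, $t\in(0,1)$ and $\tau\in(0,\delta)$. Let $G$ be the set of strings of length $L=\lfloor\tau\ell\rfloor$ with positive $R$-probability, and $T_G$ the smallest proper tree containing $T^*$ and $G$. Let $Q^\circ=tP+(1-t)R$, and let $O$ be a neighbourhood of $(Q^\circ,H(Q^\circ))$. For large $n$,*
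$$-\log\pi_n\big((Q,\bar H)\in O\big)\le\nu\sum_{s\in T_G}\log(\mu_s+\ell^4)+C|T_G|+C\ell\sum_{s\in G}(1+M_s).$$

*Proof.* The tree $T_G$ has prior probability at least $c^{|T_G|}$. At each leaf $s\notin G$, restrict to $\|\theta_s-\theta_s^*\|\le\rho_s$, where $\rho_s=(\mu_s+\ell^4)^{-1/2}$. Let $Q^0$ be the stationary law with these parameters, and with $\theta_s^*$ on $G$. Its transition probabilities converge uniformly to $\theta^*$. Hence $Q^0\to P$ and $H(Q^0)\to H^*$, uniformly over our choices.

Put $Q^1=tQ^0+(1-t)R$, and $\phi_y(j)=Q^1(yj)/Q^1(y)$ for $y\in A^L$. Outside $G$ we have $\phi_y=\theta_y$, so $\phi$ has model $T_G$. Its stationary law has the same $(L+1)$-block distribution as $Q^1$, and therefore converges to $Q^\circ$. Its entropy rate is at least $H(Q^1)$, which tends to $H(Q^\circ)$. By upper semicontinuity, its entropy rate also tends to $H(Q^\circ)$.

All $\phi_y(j)$ are at least $t(p_*/2)^{L+1}\ge n^{-C}$, and there are $m^L\le n^C$ states. By the tree theorem, for $C'$ large, the chain remains in $O$ whenever $\|\theta_s-\phi_s\|\le n^{-C'}$ for all $s\in G$. Integrating the likelihood ratio against the prior over these balls gives at least $\prod_{s\in G}n^{-C(1+M_s)}$.

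At a remaining leaf, pair $\theta_s^*+\xi$ with $\theta_s^*-\xi$. The average of their likelihood ratios is at least their geometric mean,
$$\prod_j\big(1-\xi_j^2/\theta_s^*(j)^2\big)^{a_s(j)/2}\ge e^{-CM_s\rho_s^2}\ge c,$$
by (a). The prior density is bounded below, so this leaf contributes at least $c\rho_s^{m-1}$. Multiply these bounds and use (c). ∎

*Proof of Theorem 1.* **Upper bound.** Suppose that, along a subsequence, chains with $\mathcal E\le K\ell^2$ have stationary laws satisfying $(Q_n,H(Q_n))\to(Q,h)$. We show that $I(Q,h)\le K$. By compactness, a closed set on which $I>K$ then eventually contains no chain with $\mathcal E\le K\ell^2$, and Lemma 1 gives the upper bound.

*Step 1: few long branches.* For large $n$ no leaf is far. Fix $\epsilon\in(0,1/2)$, and call a leaf *rare* if $\mu_s<n^\epsilon$. At all other leaves, $\|\theta_s-\theta_s^*\|=o(1)$ uniformly.

For each rare leaf, take its shortest suffix with $\mu<n^{2\epsilon}$, and let $F$ be the set of these suffixes. They have length at least $c\ell$, and their subtrees are disjoint. The path from each one to a rare leaf contains at least $c\ell$ internal nodes with $\mu\ge n^\epsilon$, and so contributes at least $c\ell^2$ to $V$. Hence $|F|\le r$, where $r$ does not depend on $n$.

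*Step 2: only complete cycles carry mass.* Call $w$ *covered* if every past in $Z_w$ has a suffix in $F$. We claim that $Q_n(u)=o(1)$ uniformly over $u\in F$, unless $u$ is a suffix of a past of a covered cycle of length at most $r$.

Let $k$ be the least period of $u$. Occurrences of $u$ are at least $k$ apart, so $Q_n(u)\le1/k$, and we may assume $k\le\sqrt\ell$. Then $u$ is a suffix of a past of a cycle $w$ of length $k$. The pasts in $Z_w$ differ in their last $k$ symbols, so $k\le r$ if $w$ is covered.

Otherwise, choose $z\in Z_w$ with no suffix in $F$. Let the chain write $u$ after an arbitrary past $y$. At $c\sqrt\ell$ or more times $i$, spaced $k$ apart, the prefix $u_1^i$ is in phase with $z$. The length of the longest common suffix of $yu_1^i$ and $z$ is either infinite at all these times, or increases by $k$ from each to the next. If $yu_1^i$ has a suffix $u'\in F$, this length is finite and determined by $u'$. So a rare leaf is used at no more than $r$ of these times, and
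$$Q_n(u)\le(1-p_*/2)^{c\sqrt\ell-r}\to0.$$

*Step 3: the limit.* Pass to a subsequence on which the set $\mathcal C'$ of covered cycles of length at most $r$ is constant, and let $Z=\bigcup_{w\in\mathcal C'}Z_w$. Suppose that $|s|\ge d$ and that $s$ is not a suffix of a past in $Z$. By Step 2, the $Q_n$-probability that the past ends in $s$ and uses a rare leaf tends to zero. Therefore $Q(sj)=Q(s)\theta_s^*(j)$.

Thus $Q$ has the transition probabilities of $P$ off the event $\{Y\in Z\}$. If this event holds at one time, it holds at the previous time, so it is shift-invariant up to null sets. It follows that $Q=t_0P+\sum_{w\in\mathcal C'}t_wU_w$, with nonnegative weights.

Summing over the same strings $s$, of a fixed length, gives $h\ge\sum_sQ(s)H(\theta_s^*)$. Letting that length grow gives $h\ge t_0H^*=H(Q)$. Upper semicontinuity gives equality.

*Step 4: the cost.* Each $z\in Z_w$, $w\in\mathcal C'$, has a suffix in $F$. By (3), that suffix has length at least $(1-2\epsilon)\ell/\chi_w-O(1)$, so $\delta\chi_w\ge1-2\epsilon$. Its proper suffixes are heavy internal nodes, and they contribute at least
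$$b\sum_{i\le(1-2\epsilon)\ell/\chi_w}(\ell-i\chi_w)-o(\ell^2)=\frac{b(1-4\epsilon^2)}{2\chi_w}\ell^2-o(\ell^2)$$
to $V$. Distinct pasts in $Z$ share only boundedly many suffixes. Sum over the pasts of the cycles with $t_w>0$, which are determined by $Q$, and let $\epsilon\downarrow0$. Since $\delta\chi_w\neq1$, we obtain $I(Q,h)\le K$.

**Lower bound.** By the upper bound, neighbourhoods of $(P,H^*)$ have posterior probability tending to one. Consider a neighbourhood of any other point (2) of finite rate. After a small change of weights, we may assume $0<t_0<1$. Apply Lemma 2 with $t=t_0$, $R=\sum_wt_wU_w/(1-t_0)$, and a rational $\tau<\delta$ such that $\tau\chi_w>1$ on $\mathcal C$.

The size of $G$ is bounded. The probability that an $L$-block of $w$ occurs by time $e^{(L+1)/\tau}$ is $O(e^{L/\tau-L\chi_w})$, which is summable in $L$. So eventually $M_s=0$ on $G$, almost surely, and only countably many pairs $(w,\tau)$ are involved.

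With boundedly many exceptions, the leaves of $T_G$ are the $m-1$ siblings of each suffix of each string in $G$. By (3), the bound in Lemma 2 equals
$$\nu(m-1)\sum_{w\in\mathcal C}|w|\sum_{i\ge1}(\ell-i\chi_w)_++O(\ell\log\ell)=\ell^2\sum_{w\in\mathcal C}\kappa_w+o(\ell^2).$$
This proves the principle. The last assertion follows because the least rate at every entropy value in $[0,H^*)$ is $\kappa$. ∎

*Proof of Theorem 2.* **Lower bound.** Fix $\epsilon>0$ and $0<\chi'<\bar\chi(h)$. Mix a maximiser for $\bar\chi(h)$ with a little of the uniform i.i.d. law, and take the order-$d$ Markov approximation of the mixture. This is a positive chain with entropy rate above $h$ and cross-entropy rate above $\chi'$. For a large fixed $k$, its typical strings contain a set $\mathcal B\subset A^k$ with $e^{kh}<|\mathcal B|\le e^{k(h+\epsilon)}$, each of whose elements has $P$-probability at most $e^{-k\chi'}$ after every past.

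Let $R$ concatenate independent uniform elements of $\mathcal B$, with a uniform phase. Then $H(R)>h$, $|G|\le Ce^{L(h+\epsilon)}$, and $P(s)\le Ce^{-L\chi'}$ on $G$. Also $|T_G|\le C\ell|G|$. Lemma 2 with small $t$, together with (a), gives
$$-\log\pi_n(\bar H>h)\le C\ell^5n^{\tau(h+\epsilon)}\big(1+n^{1-\tau\chi'}\big).$$
Let $\epsilon\downarrow0$, $\chi'\uparrow\bar\chi(h)$ and $\tau\uparrow\min\{\delta,1/\bar\chi(h)\}$. The exponent tends to $\gamma(h)$.

**Upper bound.** Fix $0<g<\gamma(h)$, and choose $h_0\in(H^*,h)$ with $g<\gamma(h_0)$. By Lemma 1, it suffices to show that $\mathcal E\le n^g$ forces $\bar H\le h_0+o(1)$.

*Step 1: exceptional contexts.* Let $B$ consist of the heavy leaves with $\|\theta_s-\theta_s^*\|>1/\ell$, and the non-heavy nodes with a heavy parent. Those of the first kind are far. Those of the second kind number at most $mV$. Hence
$$|B|+\sum_{s\in B}\mu_s\le n^{g+o(1)}.\tag{4}$$
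In particular, all strings in $B$ have length at least $c\ell$. Every past $y$ with no suffix in $B$ satisfies $\|\theta_y-\theta_y^*\|\le1/\ell$.

*Step 2: counting them.* We show that, for large $n$,
$$|B\cap A^k|\le2e^{kh_0}\quad\text{for all }k.\tag{5}$$
Put $\tau=\min\{\delta,1/\bar\chi(h_0)\}$. Choose $\tau'>\tau$ and $\chi'>\bar\chi(h_0)$ with $g<1-\tau'(\chi'-h_0)$, and then $h_1<h_0$ with $\bar\chi(h_1)<\chi'$.

Suppose $s\in A^k$ has $P(s)\le e^{-k\chi'}$. The order-$d$ chain fitted to its cyclic $(d+1)$-block frequencies has cross-entropy rate at least $\chi'-O(1/k)$. For large $k$, its entropy rate is therefore below $h_1$. There are polynomially many such frequency vectors, each shared by at most $m^de^{kh_1}$ strings. So there are at most $e^{kh_0}$ such strings $s$.

For $c\ell\le k\le\tau'\ell$, (4) now gives
$$|B\cap A^k|\le e^{kh_0}+e^{k\chi'}n^{g-1+o(1)}\le2e^{kh_0}.$$
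For $k>\tau'\ell$, either $\tau=\delta$ and $k>D_n$, or $e^{kh_0}\ge n^{\gamma(h_0)}\ge|B|$. This proves (5).

*Step 3: a code for the sampled chain.* Fix $\epsilon>0$. Since $h_0>H^*$, there are $k_0$ and $\mathcal G\subset A^{k_0}$ such that $e^{-k_0\epsilon}\le1/4$, $|\mathcal G|\le e^{k_0h_0}$, and $\mathcal G$ has $P$-probability at least $1-\epsilon$ after every past. Form the dictionary
$$\mathcal G\cup\{su:s\in B,\ 1\le|u|\le k_0\}.$$
If the past ends in no word $su$, its last $k_0$ symbols were all generated with parameters within $1/\ell$ of the truth. So, for large $n$, the past ends in a dictionary word with $Q$-probability at least $1-2\epsilon$.

Parse $X_1^N$ from right to left, removing a dictionary word when possible and a single symbol otherwise. For a fixed chain, the expected number of single symbols is at most $2\epsilon N+O(1)$. Give a word of length $k$ the weight $e^{-k(h_0+\epsilon)}$, and a single symbol the weight $1/(2m)$. By (5), and since strings in $B$ have length at least $c\ell$, the weights sum to at most one for large $n$. Their product over the parse is therefore a subprobability on $A^N$. Bounding entropy by expected code length and letting $N\to\infty$ gives
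$$\bar H\le h_0+\epsilon+2\epsilon\log(2m),$$
as required.

**The lower tail when $\delta\bar\chi(0)<1$.** Cyclic frequencies also show that $P(s)\ge ce^{-|s|\bar\chi(0)}$. Every node therefore has $\mu_s\ge n^{\gamma(0)-o(1)}$. If $\mathcal E\le n^g$ with $g<\gamma(0)$, then (4) forces $B=\emptyset$, so $\bar H=H^*+o(1)$. Lemma 1 gives the upper bound. For the lower bound, apply Lemma 2 and (a) with $R=U_w$, where $\chi_w=\bar\chi(0)$, with $t$ small and $\tau\uparrow\delta$. ∎

**Remarks.** 1. Neither $\kappa$ nor $\gamma$ depends on $\beta$. Changing the tree penalty does not affect the tails at these scales.

2. At unbounded depth, $\gamma(h)=h/\bar\chi(h)$. This has the form of Billingsley's dimension $H(R)/\chi(R)$ of an ergodic law $R$ relative to $P$ [20].

## V. The Tails at Fixed Depth

Now let $D$ be fixed and finite. When the source has forbidden transitions, the contexts that form a trap can be added to the tree at bounded cost.

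**Theorem 3.** *(i) For every stationary ergodic chain of memory at most $D$, and every $\epsilon>0$,*
$$E_n|\bar H-H^*|=O(n^{-1/2+\epsilon})\quad\text{a.s.}$$
*(ii) Let $m=2$, $D\ge2$ and $h>0$. There is $c=c(D,\beta,h)>0$ such that, for every data string in which $11$ does not occur,*
$$\pi_n(\bar H\le h\mid T\ne\{\lambda\})\ge c/\sqrt n.$$

*Proof.* (i) Call a string *possible* if it has positive $P$-probability. By (1) and the ergodic theorem, trees that are not models for $P$ have exponentially small posterior probability. Fix a tree that is a model for $P$, and define, over its leaves,
$$\Delta=\max_{s\text{ possible}}\|\theta_s-P(\cdot|s)\|,\qquad
\xi=\sum_{\substack{s\text{ possible}\\ sj\text{ impossible}}}\theta_s(j),\qquad
\Lambda=\prod_{s\text{ impossible}}\min_j\theta_s(j).$$
Condition on this tree. Then $E_n\xi=O(1/n)$, and $E_n\Delta=O(n^{-1/2+\epsilon})$ by the law of the iterated logarithm. The variable $\Lambda$ is independent of $\xi$ and has its prior law, so $E_n\Lambda^{-\alpha}$ is a finite constant for $0<\alpha<1/2$. It suffices to prove
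$$|\bar H-H^*|\le C\Delta+C(\xi/\Lambda)^\alpha,\tag{6}$$
and we may assume that $\Delta$ is small.

From any state in $A^D$, take its longest possible suffix $w$, and append a symbol $j$ such that $wj$ is possible. Repeat until the whole state is possible. A step from a possible leaf has probability at least $c$, since that leaf is a suffix of $w$. An impossible leaf determines $w$, whose length strictly increases, so no impossible leaf is used twice. The route therefore has probability at least $c\Lambda$. By irreducibility of $P$, a fixed possible state $o$ has mean hitting time at most $C/\Lambda$ from every state.

Let $P'$ be the chain on possible states obtained by deleting impossible transitions and renormalising. The tree theorem gives $|H(P')-H^*|\le C\Delta$. Its stationary vector $P'_D$ satisfies $\|P'_DS-P'_D\|_1\le2\xi$, where $S$ is the transition matrix of the sampled chain.

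We now use the usual hitting-time perturbation argument. For $|f|\le1$, let $\phi(y)$ be the expected sum of $f-E_Qf$ along the path from $y$ before it hits $o$. Then $\phi-S\phi=f-E_Qf$ and $\|\phi\|\le C/\Lambda$. Integrating against $P'_D$ gives $\|P'_D-Q_D\|_1\le C\xi/\Lambda$, where $Q_D$ is the $D$-block distribution of $Q$. Hence
$$|\bar H-H(P')|\le C\min\{1,\xi/\Lambda\}+C\xi\log(e/\xi),$$
which proves (6).

(ii) Every $T\ne\{\lambda\}$ can be given the leaf $11$, by splitting $1$ or pruning at $11$, without changing its marginal likelihood. There are finitely many trees, so $11$ is a leaf with conditional posterior probability at least $c$.

Given such a tree, with probability at least $c$, all leaves ending in $01$ have $\theta_s(1)\ge1/(2n)$. Independently, $\theta_{11}(0)\le\epsilon/n$ with probability at least $c\sqrt{\epsilon/n}$. On these events,
$$Q(01)/(2n)\le Q(011)=Q(110)\le\epsilon/n.$$
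Thus $Q(X_1\neq X_0)\le4\epsilon$, and $\bar H\le H_b(4\epsilon)\le h$ for small $\epsilon$. ∎

A tail of mass $n^{-1/2}$ moves the posterior mean on the scale of the central limit theorem. We compute the effect for a neuron with one bin of dead time.

**Theorem 4.** *Let $m=2$ and $D\ge2$. Let $P$ be the first-order chain with $P(1|1)=0$ and $P(1|0)=p\in(0,1)$, and put*
$$H^*=\frac{H_b(p)}{1+p},\qquad\sigma^2=\frac{p(1-p)}{(1+p)^3}\log^2\frac{(1-p)^2}p.$$
*There is $\zeta>0$ such that, almost surely, for $0<h<H^*$,*
$$\sqrt n\,\pi_n(\bar H\le h)\to\frac{2\zeta}\pi\sqrt{\frac h{H^*-h}},\qquad\sqrt n\,\mathrm{Var}_n(\bar H)\to\frac{\zeta(H^*)^2}2.$$
*Moreover,*
$$\sqrt n\,(E_n\bar H-H^*)\xrightarrow{\mathcal D}\mathcal N(-\zeta H^*,\sigma^2).$$
*The constant is given by (9). For $D=2$ it is $\zeta=(1-\beta)/\sqrt\pi$.*

*Proof.* Let $\mathcal T_0$ be the set of trees in which $0$ is a leaf, and either $1$ or $01$ is a leaf. They all have the same marginal likelihood, so within $\mathcal T_0$ the posterior on trees equals the conditioned prior.

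The tree $\{\lambda\}$ has exponentially small posterior probability. Any other tree outside $\mathcal T_0$ has at least three possible leaves, against two for trees in $\mathcal T_0$. By (1) and the law of the iterated logarithm, it has probability $O(n^{-1/2+\epsilon})$. By (6), these trees contribute $o(n^{-1/2})$ to $E_n|\bar H-H^*|$, and can be ignored.

Fix $T\in\mathcal T_0$ with a leaf $1^k$, $k\ge2$. Put $t=\theta_0(1)$, $\xi=\theta_{01}(1)$, $u=\theta_{1^k}(0)$, and
$$\rho'=\frac{Q(01^k)}{Q(011)}=\sum_{y\in A^D}\frac{Q(y0)}{Q(0)}\prod_{i=2}^{k-1}\theta_{y01^i}(1).\tag{7}$$
Define $\rho$ by the same sum with $P$ in place of $Q$. The numbers of ones between successive zeros, truncated at two, are i.i.d. with law $(1-t,\,t(1-\xi),\,t\xi)$. Hence $|\rho'-\rho|\le C(|t-p|+\xi)$.

Stationarity gives $Q(01)=tQ(0)$ and $uQ(1^k)=Q(01^k)=t\xi\rho'Q(0)$. Therefore
$$\bar H=\frac{H_b(t)+tH_b(\xi)+O(\xi)+t\xi\rho'H_b(u)/u}{1+t+O(\xi)+t\xi\rho'/u}.$$
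With $f(t)=H_b(t)/(1+t)$ and $\eta=t\xi\rho'/(1+t)$, this becomes
$$\bar H=f(t)(1-J)+O\big(H_b(\xi)+\xi\log(e/u)\big),\qquad J=\frac\eta{u+\eta}.\tag{8}$$
The error is bounded, and its posterior mean is $O(\ell/n)$. If $1$ is a leaf, the two-state formula gives $\bar H=f(t)$ up to an error of the same mean order. In that case we set $J=\rho=0$.

The variable $u$ has the $\mathrm{Beta}(1/2,1/2)$ law. For deterministic $\eta\downarrow0$ and fixed $a>0$,
$$E\frac\eta{u+\eta}=\sqrt{\frac\eta{1+\eta}},\qquad E\Big(\frac\eta{u+\eta}\Big)^2\sim\frac{\sqrt\eta}2,\qquad\Pr(u\le a\eta)\sim\frac2\pi\sqrt{a\eta}.$$
All three quantities are at most $C\sqrt\eta$ for every $\eta>0$.

Replacing $\rho'$ by $(\rho\pm C(|t-p|+\xi))_+$ places $\eta$ between two variables $\eta_\pm$ that are independent of $u$. Now $\xi\sim\mathrm{Beta}(1/2,M_1+1/2)$ and $M_1/n\to p/(1+p)$. So $n\eta_\pm$ have bounded means and converge in law to $\Gamma\rho$, where $\Gamma\sim\mathrm{Gamma}(1/2,1)$ is independent of $\rho$. Their square roots are thus uniformly integrable. Since $E\sqrt\Gamma=1/\sqrt\pi$, averaging over $\mathcal T_0$ gives $\sqrt nE_nJ\to\zeta$ and $\sqrt nE_nJ^2\to\zeta/2$, where
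$$\zeta=\pi^{-1/2}E_{\rm prior}\big[\sqrt\rho\ \big|\ T\in\mathcal T_0\big].\tag{9}$$
This is positive because $\rho=1$ when $11$ is a leaf. For $D=2$, that event has conditional probability $1-\beta$, and otherwise $\rho=0$.

Finally, $E_n(f(t)-H^*)^2=O(\ell/n)$, so (8) gives $E_n(\bar H-H^*+H^*J)^2=O(\ell/n)$. This proves the variance limit. With Chebyshev's inequality it also proves the tail limit, since $H^*(1-J)\le h$ exactly when $u\le\eta h/(H^*-h)$.

For the mean, put $\hat p=a_0(1)/M_0$. Then (8) and Cauchy–Schwarz give
$$E_n\bar H=f(\hat p)-\zeta H^*/\sqrt n+o(n^{-1/2}).$$
The central limit theorem for $\hat p$ and the delta method complete the proof, since $f'(p)^2p(1-p)(1+p)=\sigma^2$. ∎

**Remark.** In (8), $J$ is $O(1/n)$ in posterior probability. So the traps do not move the posterior median, or any fixed quantile, at scale $n^{-1/2}$.

## VI. Worked Examples

The numbers below are evaluations of the limiting formulas.

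**A biased coin.** Let the source be Bernoulli($p$), $p<1/2$, with $D=\infty$. The cheapest cycle is $w=1$, so for every $0<h<H^*$,
$$\pi_n(\bar H<h)=\exp\Big(-\frac{(1+o(1))\log^2n}{4\log(1/p)}\Big).$$
For $H^*<h<\log2$, let $r>1/2$ solve $H_b(r)=h$. Then
$$\gamma(h)=\frac{h}{-r\log p-(1-r)\log(1-p)}.$$
For $p=0.1$, this rises from $0.156$ just above $H^*$ to $0.576$ near $\log2$.

**A symmetric binary chain.** Let the source change symbol with probability $p$, again with $D=\infty$. Then
$$\kappa=\frac14\min\Big\{\frac1{-\log(1-p)},\ \frac2{-\log p}\Big\}.$$
The dominant trap is the alternating sequence when $p<(3-\sqrt5)/2$, and a constant sequence when $p$ is larger.

**A refractory spike train.** In Theorem 4 take $p=0.2$, $D=2$ and $\beta=1/2$. Then $H^*=0.417$ and $\sigma=0.354$. The posterior mean is shifted by $-0.118/\sqrt n$, a third of its standard error. At $n=10^4$, the formula for the posterior standard deviation gives $0.0157$, while the Gaussian approximation gives $0.0035$.

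## VII. Concluding Remarks

The tails of the BCT entropy posterior are governed by traps that the data hardly visit. At unbounded depth, the log-odds against too low an entropy grow like $\log^2n$, and those against too high an entropy grow like a fractional power of $n$. At fixed depth, one forbidden transition can bias the posterior mean and inflate the posterior variance. Posterior quantiles are the safer summaries for such data.

Three questions remain open. Theorem 1 excludes the countably many values of $\delta$ with $\delta\chi_w=1$. Theorem 2 does not identify the factor $n^{o(1)}$ in the exponent. And we have not treated growing depth together with forbidden transitions.
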